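# Curvature Without a Variance Floor: How Post-Norm Transformer Hessians Grow with Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral bounds of Petrov et al. for the Hessian of a post-norm Transformer block require a lower bound on the variances entering LayerNorm. We determine what replaces these bounds when that floor is removed. Consider any number of their blocks, with width $d\ge4$ and a vocabulary of $K>d$ tokens. For almost every choice of weights and embeddings, the largest Hessian norm over prompts of length at most $L$ is either bounded or equal to $L^{2K/(d-1)+o(1)}$. Both cases have positive measure, and the exponent does not depend on depth. The mechanism is arithmetic: integer token counts can make the attention output cancel the residual stream almost exactly. With random positional embeddings the growth becomes exponential. For one block with continuous normalized tokens, the curvature is bounded, linear in $L$, or infinite, according as the centered value matrix has norm below, equal to, or above one.

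## 1 Introduction

A Transformer [3] applies one set of weights to contexts of every length. A curvature guarantee for it should therefore say what happens when the weights stay fixed and the context grows. The spectral norm of the loss Hessian is the natural quantity to follow, since it limits the step sizes that a local quadratic model can justify.

Petrov et al. [1] computed the Hessian of a full post-norm block and bounded its norm. Their Theorem 8, combined with their LayerNorm estimates, contains inverse powers of the smallest row-wise standard deviation, up to the sixth. They treat the positivity of this deviation (their Assumption 1) as a technical matter, and they suggest that long contexts may damp the curvature of attention. But the deviation depends on the input, and its behavior on long contexts is left open.

In this paper we remove the floor and prove that the resulting bound has the optimal exponent. Our contributions are the following.

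1. **A bound without a variance floor.** At any depth and for almost all weights, the largest Hessian norm over the first $J$ inputs of any admissible list is at most $J^{2/(d-1)+o(1)}$ (Theorem 5).

2. **A matching lower bound on token sequences.** For almost all parameters, the worst-case curvature is either bounded or $L^{2K/(d-1)+o(1)}$. We identify which case occurs (Theorem 6). This is our main result.

3. **Positions and continuous tokens.** Random positional embeddings give exponential growth (Theorem 7). Continuous tokens give a sharp threshold at value norm one (Theorem 8).

## 2 Related Work

**Transformer smoothness and normalization.** Lipschitz constants of attention are studied in [4, 5]. Emadi [6] gives length-independent Lipschitz bounds for whole layers, using a positive LayerNorm stabilizer $\varepsilon$. Chiang and Cholak [7] exploit the unbounded gain of LayerNorm at $\varepsilon=0$. Hahn and Rofin [8] prove that Transformers computing sensitive functions need such a blow-up or large weights, and relate this to sharp minima. Köver et al. [9] study the case $\varepsilon=0$ through the measure of parameter sets, and our upper bound is in that spirit. We know of no earlier exact growth exponent for the curvature at almost every parameter. Our lower bound makes no assumption about the function being computed.

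**Approximation by integer combinations.** The exponent $K/(d-1)$ is the one familiar from the Khintchine–Groshev theory of linear forms [10]. Beyond the first block the forms are nonlinear. We handle them with a second-moment argument based on transversality, as in Peres and Schlag [11]. Exponentially accurate random subset sums were obtained by Lueker [12], and the Fourier representation we use for them appears in [13]. The degree argument for Theorem 8 is Eckmann's obstruction to continuous means on spheres [14].

**Analytical Hessians and our extension.** Ormaniec et al. [2] derived the Hessian of self-attention. Petrov et al. [1], the closest work, extended it to the full block. We keep their architecture and their Hessian, and we allow any number of blocks.

## 3 Preliminaries and General Notation

**Normalization.** Throughout, $d=d_V\ge4$ and $n=d-1$. Let $P$ be the orthogonal projection of $\mathbb R^d$ onto $E=\mathbf 1^\perp$, and let $S$ be the unit sphere of $E$. LayerNorm with gain $d^{-1/2}$ and no bias is $\nu(u)=Pu/|Pu|$. Unit gain would only rescale the query matrices and the loss. As in [1], there is no stabilizer.

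**Architecture.** An input $X$ has rows $x_1^0,\dots,x_L^0\in\mathbb R^d$. Each block $k=1,\dots,N$ has its own weights $W_Q,W_K,W_V,W_1,W_2$. With $M_k=W_QW_K^\top/\sqrt{d_K}$ and $V_k=PW_V^\top$, it computes

$$
m_i^k=\frac{\sum_j \exp\langle x_i^{k-1},M_kx_j^{k-1}\rangle\,x_j^{k-1}}{\sum_j \exp\langle x_i^{k-1},M_kx_j^{k-1}\rangle},\qquad u_i^k=Px_i^{k-1}+V_km_i^k, \tag{1}
$$

$$
y_i^k=\nu(u_i^k),\qquad x_i^k=\nu\big(y_i^k+W_2^\top\mathrm{ReLU}(W_1^\top y_i^k)\big). \tag{2}
$$

The variance entering the first LayerNorm of the block is $|u_i^k|^2/d$.

**Curvature.** For targets $t_i$ in the unit ball, the loss is $\frac1{2L}\sum_i|x_i^N-t_i|^2$. Let $H$ be its Hessian in all block weights, with the ReLU gates held fixed as in [1]. This is the ordinary Hessian when no pre-activation vanishes. Whenever (1)–(2) are defined, put

$$\kappa(X)=\sup_{t_1,\dots,t_L}\|H\|_2 .$$

All our lower bounds come from the outer (Gauss–Newton) term, which does not depend on the targets. This term equals $H$ at zero loss.

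**Conventions.** A family of inputs, possibly of different lengths, is *admissible* if all rows satisfy $|Px|\ge r_0$ and $|x|\le r_1$ for fixed $r_0,r_1>0$. A bar denotes the average over positions. Constants $c,C>0$ may depend on the dimensions, the depth, $r_0,r_1$ and the parameters, but not on the input or its length. "Almost every" refers to Lebesgue measure.

## 4 Curvature of the Transformer Stack

### 4.1 Self-Attention

A *vocabulary* is a list of embeddings $e_1,\dots,e_K\in\mathbb R^d$, and a *prompt* is an input whose rows belong to it. We write $\theta$ for the embeddings together with all weights.

Equal tokens have equal states. The state of token type $a$ therefore depends only on the histogram $p$ of the prompt. In (1), the sums over positions become sums over types $b$ with weights $p_b$. The resulting recursion for $u_a^k(\theta,p)$ makes sense for every $p$ in the closed probability simplex $\Delta$, and for every type $a$.

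We call $\theta$ **singular** if this recursion produces $u_a^k(\theta,p)=0$ for some $k$, $a$ and $p\in\Delta$. Such a $p$ need not be rational, so it need not come from a prompt.

**Proposition 1 (One block).** *For $N=1$, the parameter $\theta$ is singular if and only if $-Pe_a\in\mathrm{conv}\{V_1e_1,\dots,V_1e_K\}$ for some $a$.*

*Proof.* Type $a$ gives type $b$ an attention mass proportional to $p_b\exp\langle e_a,M_1e_b\rangle$. As $p$ ranges over $\Delta$, so does this vector of masses. ∎

### 4.2 LayerNorm and Feed-Forward Network

For a diagonal $0/1$ matrix $D$, let $G_D$ be the restriction of $P(I+W_2^\top DW_1^\top)$ to $E$. We call the feed-forward network (FFN) *regular* if every $G_D$ is invertible.

**Lemma 2 (The second floor is automatic).** *Almost every FFN is regular. For a regular FFN, $c|u|\le|G_Du|\le C|u|$ on $E$. With the gates $D$ of position $i$ held fixed, $x_i^k=\nu(G_Du_i^k)$.*

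*Proof.* Each of the finitely many determinants $\det G_D$ is a polynomial in the weights that equals one at $W_2=0$. The last claim follows from the scale invariance of $\nu$. ∎

The next two lemmas compare curvature with the vectors $u_i^k$. Both assume regular FFNs and admissible inputs.

**Lemma 3 (Upper estimate).** *Suppose all $u_i^k\ne0$. Put $Q_i^0=1$ and $Q_i^k=|u_i^k|^{-2}(Q_i^{k-1}+\bar Q^{k-1})$. Then $\kappa(X)\le C\bar Q^N$. The constant depends on the value matrices only through a bound on their entries.*

**Lemma 4 (Lower estimate).** *Fix $k$, and fix all weights except the value matrices of the blocks after $k$. Let $X_1,X_2,\dots$ be inputs on which the first $k$ blocks are defined, each with one marked position. Let $u_{(j)},m_{(j)}$ be the vectors (1) of that position in block $k$. Let $f_j$ be the fraction of rows of $X_j$ equal to the marked row. Then, for almost all later value matrices and all large $j$,*

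$$\kappa(X_j)\ge c\,j^{-8(N-k)}f_j\,\frac{|m_{(j)}|^2}{|u_{(j)}|^2}.$$

*If $k=N$, this holds for every $j$.*

By (1) and admissibility, $|m_{(j)}|\ge c$ whenever $|u_{(j)}|$ is small. The proofs are in Appendices B.1 and B.2.

### 4.3 Full Transformer

We first state the bound that needs no variance floor.

**Theorem 5 (Floor-free bound).** *Fix any depth and any admissible sequence of inputs $X_1,X_2,\dots$. For almost all weights, every $\kappa(X_j)$ is defined and*

$$\max_{j\le J}\kappa(X_j)\le J^{2/(d-1)+o(1)}.$$

The main theorem shows that prompts attain this bound. Let $\kappa_L(\theta)$ be the maximum of $\kappa$ over prompts of length at most $L$.

**Theorem 6 (Exact growth law).** *Let $K>d\ge4$ and $N\ge1$. For almost every $\theta$, all LayerNorm variances are positive on all prompts, and:*

1. *if $\theta$ is not singular, then $\sup_L\kappa_L(\theta)<\infty$;*
2. *if $\theta$ is singular, then*
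$$\lim_{L\to\infty}\frac{\log\kappa_L(\theta)}{\log L}=\frac{2K}{d-1}.$$

*Both the singular set and its complement have nonempty interior.*

The proofs are in Appendices B.3 and B.4.

**Asymptotic analysis.** There are about $L^K$ count vectors of length at most $L$. The proof shows that they spread out enough in the $d-1$ centered directions for one of them to give $|u_a^k|\le L^{-K/(d-1)+o(1)}$. Curvature scales as the inverse square of this distance.

**Depth.** Multiplying worst-case bounds block by block would make the exponent grow with $N$. By Theorem 6, such growth is confined to a null set of parameters.

**The variance assumption.** In the second case, Assumption 1 of [1] holds on every prompt, and the weights and token norms are fixed. Nevertheless, every valid upper bound on the curvature must grow at least as $L^{2K/(d-1)-o(1)}$.

### 4.4 Positions and Continuous Tokens

Positional embeddings raise the number of distinguishable prompts from about $L^K$ to $K^L$. Fix $\rho>0$, and let $\pi_1,\pi_2,\dots$ be independent and uniform in the ball of radius $\rho$ in $\mathbb R^d$. Token $b$ at position $j$ now enters as $e_b+\pi_j$. Write $\kappa_L^{\rm pos}$ for the corresponding maximum.

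Let $\Theta_\rho$ be the set of $\theta$ with the following two properties:

- $|Pe_b|>\rho$ for all $b$;
- for some $a$, the set $\mathrm{conv}\{Pe_a+V_1e_b\}_b$ contains the ball of radius $2\rho(1+\|V_1\|_2)$ about $0$ in $E$.

**Theorem 7 (Exponential growth with positions).** *At any depth, for almost every $\theta\in\Theta_\rho$ and almost surely in the positions, there is $c>0$ such that for all large $L$,*

$$e^{cL}\le\kappa_L^{\rm pos}\le K^{(2/(d-1)+o(1))L}.$$

Finally, let the tokens be arbitrary points of $S$. Write $\kappa_L^S$ for the supremum of $\kappa(X)$ over those $X\in S^L$ at which it is defined.

**Theorem 8 (Threshold for continuous tokens).** *Consider any single block with a regular FFN. Let $V=V_1|_E$ and $v=\|V\|_2$, and suppose $I+V$ is invertible. Then:*

1. *if $v<1$, then $\kappa_L^S=O(1)$;*
2. *if $v=1$, then $\kappa_L^S=\Theta(L)$;*
3. *if $v>1$, then $\kappa_L^S=\infty$ for all large $L$.*

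The proofs are in Appendices B.5 and B.6.

## 5 An Explicit Example

The mechanism can be checked by hand. Take one block with $W_Q=0$, $W_2=0$ and $W_V=\sqrt2\,I$. Take the vocabulary $\{\pm g_1,\dots,\pm g_n\}$, where the $g_i$ form an orthonormal basis of $E$.

Consider the prompt with $(L-s)/2$ copies of $g_1$ and $(L+s)/2$ copies of $-g_1$. For the token $g_1$ we have $m=-(s/L)g_1$ and $u=(1-\sqrt2\,s/L)g_1$. If $L^2-2s^2=-1$, then $|u|^{-1}=L(L+\sqrt2\,s)$. Moving $W_V$ in the direction $g_1g_2^\top$ gives

$$\kappa\ge\frac{L-s}{2L}\cdot\frac{|m|^2}{|u|^2}=\frac{L-s}{2L}\,s^2(L+\sqrt2\,s)^2 .$$

| $L$ | $s$ | Lower bound on $\kappa$ |
|---|---|---|
| 7 | 5 | $7.0\times10^2$ |
| 41 | 29 | $8.2\times10^5$ |
| 239 | 169 | $9.5\times10^8$ |

These weights are special, but the growth survives perturbation. By Proposition 1 and Theorem 6, almost every nearby parameter has $\kappa_L=L^{4+o(1)}$. Each generic token added to the vocabulary raises the exponent by $2/(d-1)$. If $\sqrt2$ is replaced by a number in $[0,1)$, the curvature is bounded.

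## 6 Discussion and Conclusion

The variance floor in [1] can be replaced by the number of inputs raised to the power $2/(d-1)+o(1)$, and no smaller power works. Whether long contexts are harmless depends on a geometric condition, which for one block involves only the embeddings and the value matrix.

A positive stabilizer caps the growth, but the cap is high. If $\nu(u)$ is replaced by $Pu/\sqrt{|Pu|^2+\varepsilon}$, one block outputs

$$\frac{G_Du}{\sqrt{|G_Du|^2+\varepsilon|u|^2+\varepsilon^2}}.$$

Its derivative at $u=0$ is $G_D/\varepsilon$. For almost every singular one-block model, the prompts of Appendix B.4 therefore give $\sup_L\kappa_L\ge c\,\varepsilon^{-2}$, with $c$ independent of $\varepsilon$.

Our results concern worst-case prompts for the single-head, unmasked blocks of [1]. We do not estimate the length at which the asymptotics take hold, nor whether trained models are singular. The two exponential rates in Theorem 7 are not shown to match.

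## Appendix A. Mathematical Preliminaries

We use four standard facts.

**Property 1 (Frontiers [15; 16, Ch. 4]).** Call a subset of Euclidean space *definable* if it is described by a first-order formula over the reals using polynomials and $\exp$. If $A$ is definable, then $\mathrm{cl}(A)\setminus A$ has measure zero.

**Property 2 (Small values of polynomials [17]).** Let $f\ne0$ be a polynomial of degree at most two, and let $W$ be uniform on a cube. Then $\Pr(|f(W)|\le\delta\sup|f|)\le C\sqrt\delta$. The supremum is over the cube, and $C$ depends only on its dimension.

**Property 3 (Submersions).** Let $\chi\ge0$ be smooth with compact support. Let the smooth maps $\Phi_\alpha$ depend continuously, in the $C^3$ topology, on $\alpha$ in a compact set. Suppose their derivatives are surjective on the support of $\chi$. Then the images of $\chi\,d\theta$ under $\Phi_\alpha$ have uniformly bounded, uniformly Lipschitz densities. This follows from the inverse function theorem and a partition of unity.

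**Property 4 (Degrees; see [14]).** For a continuous map $S\times\dots\times S\to S$, the degree on the diagonal is the sum of the degrees in the separate arguments.

## Appendix B. Proofs of the Theorems

### B.1 Proof of Lemma 3

Move the weights along a line at unit speed with the gates fixed, and denote derivatives by dots. Put $q_i^k=1+|\dot x_i^k|^2+|\ddot x_i^k|$, so that $q_i^0=1$.

Divide the numerator and denominator of $m_i^k$ by $L$. Each becomes an average over $j$ of a fixed smooth function of the weights, $x_i^{k-1}$ and $x_j^{k-1}$. These arguments lie in a compact set, and the denominator is bounded below. The chain rule and Cauchy–Schwarz give

$$1+|\dot u_i^k|^2+|\ddot u_i^k|\le C(q_i^{k-1}+\bar q^{k-1}).$$

The same estimate holds for $s=G_Du_i^k$.

The first two derivatives of $\nu$ at $s$ are $O(|s|^{-1})$ and $O(|s|^{-2})$. Since $c|u_i^k|\le|s|\le C$, Lemma 2 gives

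$$q_i^k\le C|u_i^k|^{-2}(q_i^{k-1}+\bar q^{k-1}).$$

Hence $q_i^N\le CQ_i^N$. The second derivative of the loss along the line is

$$\frac1L\sum_i\Big(|\dot x_i^N|^2+\langle x_i^N-t_i,\ddot x_i^N\rangle\Big). \tag{3}$$

Its absolute value is at most $2\bar q^N$, for every direction and all targets. ∎

### B.2 Proof of Lemma 4

We follow the marked position and omit its index. When the FFN weights do not move, Lemma 2 gives, in each block $l$,

$$|\dot x^l|=\frac{|G_Du^l\wedge G_D\dot u^l|}{|G_Du^l|^2}\ge c\,\frac{|u^l\wedge\dot u^l|}{|u^l|^2}. \tag{4}$$

We may assume $m^k\ne0$. Choose a unit vector $g\in E$ orthogonal to $u^k$. Move only the matrix $W_V$ of block $k$, in the unit direction $m^kg^\top/|m^k|$. Then $\dot u^k=|m^k|g$, so $|\dot x^k|\ge c|m^k|/|u^k|$.

Let the later value matrices be independent and uniform on $[-R,R]^{d\times d}$. Almost surely all later blocks are defined, because each equation $u_i^l=0$ confines the value matrix to a proper affine subspace.

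For $l>k$, condition on the blocks before $l$. This fixes $x=x^{l-1}$, $\dot x$, $m^l$ and $\dot m^l$. Here $|x|=1$ and $\dot x\perp x$. If $\dot x\ne0$, then

$$|\dot x|^{-2}\big\langle (x+V_lm^l)\wedge(\dot x+V_l\dot m^l),\ x\wedge\dot x\big\rangle$$

is a polynomial of degree at most two in the value matrix, and it equals one at the origin.

By Property 2, $|u^l\wedge\dot u^l|\ge j^{-4}|\dot x|$ outside an event of probability $Cj^{-2}$. Since $|u^l|\le C$, inequality (4) then gives $|\dot x^l|\ge cj^{-4}|\dot x^{l-1}|$. By Borel–Cantelli, this holds almost surely for all $l>k$ and all large $j$.

Finally, take $t_i=x_i^N$ in (3). A fraction $f_j$ of the terms equals the marked term, and all terms are nonnegative. Letting $R$ run through the integers completes the proof. ∎

### B.3 Proof of Theorem 5

Fix all weights except the value matrices, with regular FFNs. Let the value matrices be independent and uniform on $[-R,R]^{d\times d}$. We claim that

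$$\Pr\big(|u_i^k|\le\delta\ \big|\ V_1,\dots,V_{k-1}\big)\le C\delta^n. \tag{5}$$

The conditioning fixes $x_i^{k-1}$ and $m_i^k$. It suffices to treat $\delta\le\min(r_0,1)/2$. The event is then empty unless some coordinate of $m_i^k$ has absolute value at least $c$. In that case, condition also on all rows of $W_V$ except the row multiplying this coordinate. The projection of that row to $E$ has a bounded density, which proves (5).

In particular, all $u_i^k$ are almost surely nonzero. Let $1\le\alpha<n/2$, which is possible because $n\ge3$. By (5), the conditional expectation of $|u_i^k|^{-2\alpha}$ is bounded. The variables $Q_i^{k-1}$ depend only on earlier blocks, so Minkowski's inequality gives

$$\max_i\|Q_i^k\|_{L^\alpha}\le C_\alpha\max_i\|Q_i^{k-1}\|_{L^\alpha}.$$

By Lemma 3, $\mathbb E\,\kappa(X_j)^\alpha\le C_\alpha$ uniformly in $j$.

Given $\eta>0$, choose $\alpha$ with $\alpha(2/n+\eta)>1$. Markov's inequality makes $\Pr(\kappa(X_j)>j^{2/n+\eta})$ summable. Borel–Cantelli and Fubini, applied for countably many $\eta$ and $R$, finish the proof. ∎

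### B.4 Proof of Theorem 6

We may assume that the FFNs are regular and that all $Pe_b\ne0$. The prompts then form an admissible family.

**Step 1: Upper bound.** The value $\kappa(X)$ is invariant under permutations of the rows. There are at most $(L+1)^K$ count vectors of length at most $L$. List them by increasing length and apply Theorem 5. For almost every $\theta$, all variances are positive and $\kappa_L\le L^{2K/n+o(1)}$.

**Step 2: Non-singular parameters.** If $\theta$ is not singular, each $u_a^k(\theta,\cdot)$ is continuous and nonzero on the compact set $\Delta$. It is therefore bounded away from zero, and Lemma 3 bounds $\kappa_L$.

**Step 3: Singular parameters.** Lemma 9 in Appendix C shows that almost every singular $\theta_0$ has a *good zero* $p_0$ of some $u_a^k$. Lemma 10 applies at such a zero. It gives a neighborhood $B$ of $\theta_0$ with the following property.

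For almost every $\theta\in B$, every $\eta>0$ and all large $j$, there is a prompt $X_j$ of length at most $L=2^j$ whose histogram $p$ satisfies

$$p_a\ge c,\qquad |u_a^k(\theta,p)|\le L^{-K/n+\eta}.$$

This property does not involve the blocks after $k$, so the prompts can be chosen independently of them. Lemma 4 and Fubini give, for almost every $\theta\in B$ and all large $j$,

$$\kappa_{2^j}\ge c\,j^{-8N}\,2^{j(2K/n-2\eta)}.$$

Monotonicity of $\kappa_L$ extends the exponent to all lengths. Countably many such neighborhoods cover the parameters that have a good zero. Now let $\eta\to0$.

**Step 4: Both cases occur.** Suppose that $\|V_1\|_2\max_b|e_b|<\min_b|Pe_b|$ and that $\|V_k\|_2<1$ for $k\ge2$. By the triangle inequality, no $u_a^k$ vanishes. These conditions are open.

For the other case, let the vocabulary contain the $d$ vertices of a regular simplex centered at $0$ in $E$. Let the first value matrix be a large multiple of $I$. Then $-Pe_a$ lies in the interior of the hull in Proposition 1, which is again an open condition. ∎

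### B.5 Proof of Theorem 7

There are at most $2K^L$ prompts of length at most $L$, and they form an admissible family. Theorem 5 and Fubini give the upper bound.

For the lower bound, put token $a$ at position 1 and condition on $\pi_1$. Set

$$x_1=e_a+\pi_1,\qquad q=M_1^\top x_1,\qquad \Psi(x)=e^{\langle q,x\rangle}(Px_1+V_1x).$$

By (1), $|u_1^1|\le C|\sum_j\Psi(x_j)|$. All possible summands have norm at most some $R\ge1$. By the definition of $\Theta_\rho$, there is $r>0$ with the following property: at every position $j$ and for every unit $g\in E$, some token $b$ has $\langle g,\Psi(e_b+\pi_j)\rangle\le-r$.

**Step 1: Coarse cancellation.** Reserve positions $2,\dots,J+1$ for tokens 1 and 2, where $J=\lfloor\gamma L\rfloor$ and $\gamma>0$ is small. Each reserved position contributes a midpoint plus or minus

$$\zeta_j=\tfrac12\big(\Psi(e_1+\pi_j)-\Psi(e_2+\pi_j)\big).$$

Let $s$ be the sum of $\Psi(x_1)$ and these midpoints, so $|s|\le R(J+1)$.

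Fill the other positions greedily, adding each summand to $s$. Each step can achieve $|s_{\rm new}|^2\le|s|^2-2r|s|+R^2$. This reduces $|s|$ by at least $r/2$ while $|s|\ge R^2/r$. For small $\gamma$ and large $L$, we therefore end with $|s|\le R_1:=R^2/r+R$.

**Step 2: The increments have a density.** For almost every $(\theta,\pi_1)$, the map $V_1$ is onto $E$ and $\langle q,e_1-e_2\rangle\ne0$. We have

$$2\zeta_j=e^{\langle q,\pi_j\rangle}\Big(\Psi(e_1)-\Psi(e_2)+\big(e^{\langle q,e_1\rangle}-e^{\langle q,e_2\rangle}\big)V_1\pi_j\Big).$$

As an analytic function of $\pi_j\in\mathbb R^d$, this has a zero, and its derivative there is onto. Its derivative is thus onto almost everywhere. Hence the independent, identically distributed vectors $\zeta_j$ have a density.

By Cauchy–Schwarz and the Riemann–Lebesgue lemma, there is $\lambda\in(0,1)$ with $\mathbb E|\cos\langle\xi,\zeta_j\rangle|\le\lambda$ for all $\xi\in E$ with $|\xi|\ge1/R_1$.

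**Step 3: Fine cancellation.** Let $\mu$ be the law of $\sum_j\pm\zeta_j$ under uniform signs. Let $\phi$ be a smooth even probability density supported in the unit ball of $E$, and put $\phi_\delta=\delta^{-n}\phi(\cdot/\delta)$. For $\delta\le1$ and $|y|\le R_1$,

$$(2\pi)^n(\mu*\phi_\delta)(y)=\int_E\cos\langle\xi,y\rangle\,\hat\phi(\delta\xi)\prod_j\cos\langle\xi,\zeta_j\rangle\,d\xi .$$

On $|\xi|\le1/R_1$ the integrand is positive. On $|\xi|\le1/(R_1\sqrt J)$ it is at least $1/8$. These frequencies therefore contribute at least $cJ^{-n/2}$.

The remaining part is bounded in absolute value, uniformly in $y$, by a random variable of mean at most $C\delta^{-n}\lambda^J$. Take $\delta=\lambda^{J/(2n)}$. By Markov and Borel–Cantelli, almost surely $\mu*\phi_\delta>0$ on the whole ball $|y|\le R_1$ for all large $J$.

Taking $y=-s$ gives a prompt with $|u_1^1|\le C\delta\le e^{-cL}$. Now apply Lemma 4 with $k=1$, $j=L$ and $f_j\ge1/L$. ∎

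### B.6 Proof of Theorem 8

We omit the block index. The logits are bounded, so the attention weights satisfy $c/L\le A_{ij}\le C/L$. Lemmas 3 and 4 give

$$\frac cL\,\frac{|m_1|^2}{|u_1|^2}\le\kappa(X)\le\frac CL\sum_i|u_i|^{-2}. \tag{6}$$

**Case $v<1$.** Here $|u_i|\ge1-v$, and (6) applies.

**Case $v=1$.** Put $\tau=\frac1L\sum_j|x_j-\bar x|^2$. For every $i$,

$$|u_i|\ge1-|m_i|\ge\tfrac12(1-|m_i|^2)=\tfrac12\sum_jA_{ij}|x_j-m_i|^2\ge c\tau .$$

Let $\gamma>0$ be the least singular value of $I+V$. Then also $|u_i|\ge\gamma-|x_i-m_i|$. Call $i$ bad if $|u_i|<\gamma/2$, and let $f$ be the fraction of bad positions.

Since $|m_i-\bar x|^2\le C\tau$, the average of $|x_i-m_i|^2$ is at most $C\tau$. Every bad position has $|x_i-m_i|>\gamma/2$, so $f\le C\tau$. If $f>0$, then $f\ge1/L$, and the bad positions contribute at most $Cf\tau^{-2}\le C/f\le CL$ to (6). The other positions contribute $O(1)$. In particular, no $u_i$ vanishes.

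For the lower bound, choose $y\in S$ with $|Vy|=1$. Put $x_1=-Vy$ and $x_j=y$ for $j\ge2$. Then $|u_1|=A_{11}|V(x_1-y)|\le C/L$, and $|m_1|\ge1/2$ for large $L$. So (6) gives $\kappa\ge cL$.

**Case $v>1$.** Choose $m_*\in E$ with $|m_*|=1/v$ and $|Vm_*|=1$. Fix $x_1=-Vm_*$. Suppose that $m_1\ne m_*$ for all $x_2,\dots,x_L\in S$. Then $\nu(m_1-m_*)$ is a continuous symmetric function of these $L-1$ tokens. By Property 4, its degree on the diagonal is divisible by $L-1$.

On the diagonal $x_2=\dots=x_L=y$, for large $L$ we have

$$\langle m_1-m_*,y\rangle\ge1-2A_{11}-1/v>0.$$

The diagonal map is therefore homotopic to the identity and has degree one. This is a contradiction once $L\ge3$. So some input has $m_1=m_*$ and $u_1=0$.

Each $u_i$ is analytic on the connected manifold $S^L$ and is nonzero on constant sequences. The inputs with all $u_i\ne0$ are therefore dense. Along such inputs approaching the zero, the left side of (6) tends to infinity. ∎

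## Appendix C. Additional Theoretical Properties

Fix a block $k$ and a type $a$, and write $u=u_a^k$. We use $(p_b)_{b\ne a}\in\mathbb R^{K-1}$ as coordinates on $\Delta$.

Let $\Omega$ be the relatively open set of pairs $(\theta,p)$ for which all $Pe_b\ne0$ and the blocks before $k$ are defined for all types. Let $\mathcal Z\subset\Omega$ be the zero set of $u$. A point of $\mathcal Z$ is a **good zero** if:

- (i) $p$ is interior to $\Delta$;
- (ii) no pre-activation vanishes in the blocks before $k$, so that $u$ is analytic nearby;
- (iii) the map $\theta\mapsto(u,\partial_pu)\in E^K$ has a surjective derivative;
- (iv) $\partial_pu$ has rank $n$.

**Lemma 9 (Good zeros).** *Let $K>d$. Almost every $\theta$ that has a zero in $\mathcal Z$ has a good zero.*

*Proof.* The set of parameters with a good zero is definable. If good zeros are dense in $\mathcal Z$, then every parameter with a zero lies in the closure of this set. By Property 1, it therefore suffices to prove density.

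**Step 1: A retraction.** Let $W$ be the value matrix of block $k$, and write $u=x+PW^\top m$. Here $x=Px_a^{k-1}\ne0$ and $m=m_a^k$ do not depend on $W$. Thus $m\ne0$ on $\mathcal Z$. The replacement

$$W\mapsto W-mu^\top/|m|^2$$

defines a continuous retraction $\mathcal R$ of $\Omega\cap\{m\ne0\}$ onto $\mathcal Z$.

Starting from any zero, move $p$ slightly into the interior. Then perturb the matrices $W_1$ of blocks $1,\dots,k-1$, in that order, to obtain (ii). Applying $\mathcal R$ gives an arbitrarily close zero that satisfies (i) and (ii).

Fix all gates at their values at this point. The recursion with these fixed gates agrees with the true one nearby. It is analytic on the open set $\Omega'$ where $p$ is interior, all $Pe_b\ne0$, and every normalization before block $k$ is defined.

**Step 2: The set $\Omega'$ is connected.** Move the matrices $W_2$ and $W_V$ of blocks $k-1,\dots,1$ to zero one at a time, starting from the last sublayer. Sublayers already treated act as the identity on $S$.

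At each stage, the moving matrix must avoid finitely many affine subspaces of codimension $n\ge2$. None of them contains zero, so a path exists. We end in the set where all these matrices vanish. The only constraints there are $Pe_b\ne0$ and $p$ interior, and this set is connected.

**Step 3: Reduction to one point.** Let $\Gamma$ be the Gram determinant of the rows of the derivative in (iii), computed with the fixed gates. Since $u$ is affine in $W$, the function $\Gamma$ is a polynomial in $W$ with analytic coefficients. For a large integer $r$, the function $|m|^{2r}\,\Gamma\circ\mathcal R$ therefore extends analytically to $\Omega'$.

If this function is nonzero somewhere, it is nonzero on a dense set. Applying $\mathcal R$ then gives (iii) arbitrarily close to our zero. By continuity, it is enough to find a zero with $\Gamma\ne0$ at the vertex $p_a=1$.

**Step 4: The point.** Take $W_Q=0$ and $W_2=0$ in all blocks, so the gates play no role. Take orthonormal $e,g\in E$, and put $e_a=e$ and $e_b=g$ for $b\ne a$.

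If $k=1$, take $V_1=-P$. At the vertex, $u=0$ and $\partial u/\partial p_b=e-Pe_b$.

If $k\ge2$, take $V_1=P$, $V_l=0$ for $1<l<k$, and $V_k=-ee^\top$. Then $x_b^{k-1}=\nu(e_b+\sum_{b'}p_{b'}e_{b'})$. At the vertex we have $m=e$ and $u=0$, and differentiation gives

$$\frac{\partial u}{\partial p_b}=\tfrac12(P-ee^\top)e_b+\big(1-\langle e,\nu(e_b+e)\rangle\big)e .$$

Consider the derivative of this expression in $e_b$ at $e_b=g$. Its component in $E\cap e^\perp$ is onto, and it maps the direction $e$ to $-2^{-3/2}e$. So it has rank $n$.

In both cases, varying $e_b$ with $b\ne a$ moves $\partial u/\partial p_b$ in every direction of $E$. It leaves $u$ and the other partial derivatives unchanged. Varying $W$ moves $u$ in every direction of $E$. The derivative in (iii) is thus surjective, and $\Gamma\ne0$.

**Step 5: Condition (iv).** By (iii), the map $\theta\mapsto(u,\partial_pu)$ is locally open. Since $K-1\ge n$, a small change of $\theta$ keeps $u=0$ and gives $\partial_pu$ rank $n$. Conditions (i)–(iii) are open and so are preserved. ∎

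**Lemma 10 (Rational histograms near a good zero).** *Let $K\ge n+2$, and let $(\theta_0,p_0)$ be a good zero. There are a closed cube $I$ about $p_0$ in the interior of $\Delta$ and a neighborhood $B$ of $\theta_0$ with the following property. For almost every $\theta\in B$, every $\eta>0$ and all large $L=2^j$, some $p\in I$ with a common denominator at most $L$ satisfies*

$$|u(\theta,p)|\le L^{-K/n+\eta}.$$

*Proof.* **Step 1: Joint densities.** By (iii), we can choose $I$ and a closed ball $B'$ about $\theta_0$ so small that the maps

$$\theta\mapsto\Big(u(\theta,p),\ \int_0^1\partial_pu\big(\theta,p+s(p'-p)\big)\,\omega\,ds\Big)$$

are submersions on $B'$, for all $p,p'\in I$ and all unit vectors $\omega$. Fix a smooth $\chi\ge0$ supported in $B'$ and equal to one on a smaller ball $B$.

Put $t=|p-p'|$. For $t>0$, take $\omega=(p'-p)/t$. By Property 3, the pair

$$\Big(u(\theta,p),\ \frac{u(\theta,p')-u(\theta,p)}{t}\Big)$$

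has a density $\varrho_{p,p'}$ under $\chi\,d\theta$. This density is bounded and Lipschitz, uniformly in $p$ and $p'$. The first component also has a uniformly bounded density.

**Step 2: Close pairs of histograms.** Choose $(z,\ell)$ uniformly among the pairs with $z\in\mathbb Z^{K-1}$, integer $\ell\in[L/2,L]$, and $z/\ell\in I$. There are $\Theta(L^K)$ such pairs. Put $p=z/\ell$, and let $p'=z'/\ell'$ be an independent copy. We claim that

$$\Pr(t\le\tau)\le C\big(\min(1,\tau^{n+1})+L^{-K}\big). \tag{7}$$

Fix $\ell,\ell'$ with greatest common divisor $g$. In each coordinate, $t\le\tau$ forces $z_b\ell'-z_b'\ell$ to be a multiple of $g$ of absolute value at most $\tau L^2$. Each such value determines $z_b$ modulo $\ell/g$, and $z_b$ then determines $z_b'$. Since $0\le z_b<\ell$, there are at most $2\tau L^2+g$ choices for that coordinate.

At most $(L/g)^2$ pairs $\ell,\ell'$ have greatest common divisor $g$. The total number of close pairs is therefore at most

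$$CL^2(\tau L^2)^{K-1}+C\sum_{g\le L}(L/g)^2g^{K-1}\le C\big(L^{2K}\tau^{K-1}+L^K\big).$$

Since $K-1\ge n+1$, this proves (7).

**Step 3: The coarse scale.** We may take $\eta<1/2$. Put $h=L^{-1/2}$ and $\delta=L^{-K/n+\eta}\le h$. Let $\phi_r$ be the uniform probability density on the ball of radius $r$ in $E$, and define

$$F_r(\theta)=\mathbb E_p\,\phi_r(u(\theta,p)).$$

We must show that $F_\delta(\theta)>0$.

Shrink $B$ if necessary. By (iv) and the implicit function theorem, for $\theta\in B$ the points of the concentric half-size cube with $|u|\le h/2$ have volume at least $ch^n$. Rounding to the grid $\ell^{-1}\mathbb Z^{K-1}$ changes $u$ by $O(1/L)$, which is below $h/2$ for large $L$. Each grid thus has at least $ch^n\ell^{K-1}$ points of $I$ with $|u|\le h$. Hence

$$F_h\ge c\quad\text{on }B. \tag{8}$$

**Step 4: Comparing the scales.** Put $\psi=\phi_\delta-\phi_h$. This function has integral zero and $L^1$ norm at most $2$. It is supported in the ball of radius $h$ and bounded by $C\delta^{-n}$. We have

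$$\int\chi\,(F_\delta-F_h)^2\,d\theta=\mathbb E_{p,p'}\,\mathcal I(p,p'),\qquad \mathcal I(p,p')=\int\chi\,\psi(u(\theta,p))\,\psi(u(\theta,p'))\,d\theta .$$

The bounded density of $u(\theta,p)$ gives $|\mathcal I|\le C\delta^{-n}$, including when $p=p'$. For $t>0$, using $\int\psi=0$,

$$\mathcal I=t^{-n}\iint\psi(y)\psi(y')\Big[\varrho_{p,p'}\Big(y,\frac{y'-y}{t}\Big)-\varrho_{p,p'}(y,0)\Big]\,dy\,dy' .$$

So $|\mathcal I|\le Ct^{-n}\min(1,h/t)\le C\sqrt h\,t^{-n-1/2}$. Combining the two bounds and using (7),

$$
\mathbb E|\mathcal I|\le C\int_0^{\delta^{-n}}\Pr\Big(t\le(\sqrt h/\lambda)^{1/(n+1/2)}\Big)\,d\lambda\le C\big(\sqrt h+\delta^{-n}L^{-K}\big).
$$

The last step uses $(n+1)/(n+\frac12)>1$.

By (8) and Chebyshev's inequality, the set of $\theta\in B$ with $F_\delta(\theta)=0$ has measure at most $C(L^{-1/4}+L^{-n\eta})$. This is summable over $L=2^j$. Borel–Cantelli, applied along a sequence $\eta\to0$, completes the proof. ∎
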